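\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Optimal reinsurance and dividends for a large insurer\\[2mm] with Pareto-type claims under thinning structure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\sl Abstract:}
We study optimal reinsurance and dividends with transaction costs and taxes directly in the Cram\'er--Lundberg model with any number of thinning-dependent classes. The heaviest claim tails are asymptotic to multiples of $x^{-\alpha}$ with $\alpha>1$, and all intensities are multiplied by $N\to\infty$ while the other parameters stay fixed. For initial surplus up to the upper barrier, a two-barrier dividend strategy with feedback reinsurance is optimal, and we find sharp asymptotics for its treaties, its barriers and its value. Between the surplus scales $\log N$ and $N$ there is a staircase of regimes, separated by the scales $N^{1/(j\alpha+1)}$. In the $j$th regime the insurer buys just enough cover to survive $j$ simultaneous large claims: the treaties of the heaviest classes are asymptotically of truncated excess-of-loss type, and their retentions solve a convex packing problem. The lower barrier has order $N^{1/\alpha}$ for $\alpha\le2$ and $N^{1/(2\alpha-2)}$ for $\alpha\ge2$. To first order, dependence does not affect this barrier when $\alpha<3$. When $\alpha>3$, it multiplies the barrier by a factor of at most two, which depends on which pairs of classes can be hit together but not on how often. Finally, for two classes and $\alpha>2$, the strategy that is optimal in the diffusion approximation earns $O(\sqrt N(\log N)^\alpha)$ in the original model, whereas the optimal value has order $N$.

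\section{Introduction}

An insurance company can meet large losses with its own capital or with reinsurance. Capital delays dividends, and reinsurance carries a loading. Most explicit results on the balance between the two concern diffusion models. Asmussen et al.\ (2000) solved the dividend problem with excess-of-loss reinsurance, and Bai et al.\ (2010) added transaction costs and taxes. For recent work see Boonen and Dela Vega (2025) and Wang et al.\ (2026). In the Cram\'er--Lundberg model, Azcue and Muler (2005) characterized the value function as a viscosity solution and proved that a band strategy is optimal. Transaction costs in jump models without reinsurance were treated by Loeffen (2009) and Thonhauser and Albrecher (2011).

Classes of business are dependent when one event can cause claims in several of them. The thinning structure of Wang and Yuen (2005) describes this situation, and optimal reinsurance under common shocks or thinning was studied by Bai et al.\ (2013), Han et al.\ (2018) and Wei et al.\ (2018). Two papers are closest to ours. Chen et al.\ (2020) posed the dividend and reinsurance problem with transaction costs and taxes under thinning, and solved its diffusion approximation for two classes. In their solution the treaties are of excess-of-loss type, and no reinsurance is bought above a critical surplus. Masoumifard and Zokaei (2020) considered the Cram\'er--Lundberg model under thinning without transaction costs. They obtained a viscosity characterization, optimal band strategies for several families of treaties, and a numerical scheme. These results do not give formulas for the capital or the cover that the original model requires.

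The diffusion approximation of dividend problems was justified by B\"auerle (2004) and, with a rate and without reinsurance, by Cohen and Young (2021). In the scaling that they use, the safety loadings tend to zero as the portfolio grows. In this paper the portfolio grows while the loadings and claim sizes stay as they are. All intensities are multiplied by $N$, the heaviest tails are asymptotic to multiples of $x^{-\alpha}$ with $\alpha>1$, and all measurable per-claim treaties are allowed. We solve the Cram\'er--Lundberg problem asymptotically as $N\to\infty$, for any number of classes and for initial surplus up to the upper dividend barrier. That barrier tends to infinity, so every fixed initial surplus is covered.

The solution differs from the diffusion solution in three ways.

Firstly, the optimal reinsurance passes through a staircase of regimes (Theorem \ref{th:treaty}). Suppose that one event can hit at most $d$ of the heaviest classes. If $j<d$ and
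\[
N^{1/(j\alpha+1)}\ll x\ll N^{1/((j-1)\alpha+1)},
\]
then an insurer with surplus $x$ buys, to first order, the cheapest excess-of-loss cover under which it survives any $j$ simultaneous large claims in these classes. The last regime, $j=d$, extends down to $x\gg\log N$. Claims above an explicit level of order $N$ are left uncovered.

Secondly, the dividend barriers have transitions at $\alpha=2$ and $\alpha=3$ (Theorem \ref{th:barrier}). For $\alpha<2$ both barriers are asymptotic to one quantile of the claim sizes, of order $N^{1/\alpha}$. For $\alpha>2$ the upper barrier has order $\sqrt N$ and the lower barrier has order $N^{1/(2\alpha-2)}$. Dependence is absent from the leading constants when $\alpha<3$. When $\alpha>3$, an arbitrarily rare common shock can double the lower barrier in the limit, and no thinning structure can do more (Corollary \ref{co:two}). We also obtain an expansion of the value function. All constants are explicit except at $\alpha=3$, where they are given by a static minimization problem.

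Thirdly, the diffusion strategy can lose almost everything. For two classes and $\alpha>2$, the strategy of Chen et al.\ (2020), used in the original model, earns a fraction $O(N^{-1/2}(\log N)^\alpha)$ of the optimal value (Theorem \ref{th:diff}). This does not conflict with their theorems, which concern the diffusion model.

Several ingredients come from earlier work. Solving the HJB equation for the derivative and iterating follows Hipp and Vogt (2003). The choice of two barriers by maximizing a ratio follows Loeffen (2009), and verification below the barrier follows Avram et al.\ (2007). Truncated treaties are known from one-period problems; see Gajek and Zagrodny (2004) and Kaluszka (2005). The square-root size of a dividend is the rule of Baumol (1952). Counting the large jumps needed for a rare event is a familiar principle; see Rhee et al.\ (2019) and, for given treaties, Albrecher et al.\ (2020). Our main step is an averaging inequality (Lemma \ref{le:key}), which reduces the dynamic problem to a static one with an error smaller than the loading paid for large-claim cover.

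Section 2 describes the model. Section 3 solves the static problem. Section 4 contains the quasi-variational inequalities (QVI) and the verification theorem, and Section 5 gives the estimates for their solution. The optimal treaties are found in Section 6, and the value function and barriers in Section 7. Section 8 treats the diffusion strategy, and Section 9 gives examples.

\section{The model}

There are $n$ classes of business and $m$ groups of events. Events of group $i$ arrive according to a Poisson process with intensity $N\lambda_i$, and these processes are independent. Each event of group $i$ causes a claim in class $l$ with probability $p_{il}$, independently for different classes. The claims of class $l$ have distribution $F_l$, tail $\bar F_l$ and mean $\mu_l>0$. All claim sizes are independent of each other and of the claim numbers. The discount rate is $\delta>0$. A dividend $\xi$ gives the shareholders $k\xi-K$, where $0<k\le1$ and $K>0$. Premiums follow the expected value principle, with loadings $\eta_l>0$ for the insurer and $\theta_l>\eta_l$ for the reinsurer. Only $N$ varies.

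We measure time in units of $1/N$. The intensities then become $\lambda_i$, the discount rate becomes
\[
\eps=\delta/N,
\]
and the value of each strategy is unchanged. Let $\lambda=\sum_i\lambda_i$. A typical event is described by indicators $I_1,\dots,I_n$ of the classes that it hits, and by independent sizes $X_l\sim F_l$ that are independent of the indicators. We write $\nu[\,\cdot\,]=\lambda E[\,\cdot\,]$, identify an event with its indicator, and put
\[
c_A=\nu\Big[\prod_{l\in A}I_l\Big]=\sum_{i=1}^m\lambda_i\prod_{l\in A}p_{il},\qquad c_l=c_{\{l\}}>0,\qquad Y=\sum_lI_lX_l .
\]

A \emph{treaty} is a vector $\q=(q_1,\dots,q_n)$ of Borel functions with $0\le q_l(y)\le y$, where $q_l(y)$ is the retained part of a claim $y$ in class $l$. Put
\[
Z_\q=\sum_lI_lq_l(X_l),\qquad L(\q)=\sum_lc_l\theta_lE[X_l-q_l(X_l)],\qquad g=\sum_lc_l\eta_l\mu_l,\qquad M=\frac g\eps .
\]
Thus $Z_\q$ is the retained loss from an event, $L(\q)$ is the loading paid to the reinsurer, and $M=Ng/\delta$ is the present value of the expected profit with no reinsurance and no ruin. The gross premium rate is $c=g+\nu[Y]$, and the net premium rate is
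\begin{equation}\label{eq:p}
p(\q)=g-L(\q)+\nu[Z_\q]\le c .
\end{equation}

\begin{definition}
An admissible strategy consists of treaties $\q_t$, jointly measurable with respect to the predictable $\sigma$-field and the claim size, and of dividends $\xi_i$ paid at stopping times $\tau_1<\tau_2<\cdots$ that do not accumulate in finite time. Each $\xi_i$ is known at time $\tau_i$, is positive, and does not exceed the current surplus.
\end{definition}

The surplus $U_t$ starts at $x\ge0$ and moves at rate $p(\q_t)$. It falls by the retained loss at each event and by $\xi_i$ at time $\tau_i$. With $\tau=\inf\{t:U_t<0\}$, the value function is
\[
V_N(x)=\sup E_x\Big[\sum_ie^{-\eps\tau_i}(k\xi_i-K)\one_{\{\tau_i<\tau\}}\Big].
\]

Throughout the paper we assume that, for some $\alpha>1$,
\begin{equation}\label{eq:tail}
\lim_{y\to\infty}y^\alpha\bar F_l(y)=\beta_l\in[0,\infty)\quad\text{for all }l,\qquad \cH:=\{l:\beta_l>0\}\ne\emptyset .
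\end{equation}
The classes in $\cH$ are called \emph{heavy}. The other classes may have any lighter tails, and no densities are required. Put
\[
\pi(x)=\frac{x^{1-\alpha}}{\alpha-1},\qquad \omega_l=c_l\theta_l\beta_l,\qquad d=\max\{|A|:A\subset\cH,\ c_A>0\}.
\]
By \eqref{eq:tail}, $E(X_l-sx)^+=(\beta_ls^{1-\alpha}+o(1))\pi(x)$ as $x\to\infty$, for each $s>0$. For $j\ge1$ define
\begin{equation}\label{eq:Gamma}
\Gamma_j=\min\Big\{\sum_{l\in\cH}\omega_lu_l^{1-\alpha}:\ u\ge0,\ \sum_{l\in A}u_l\le1\text{ for all }A\subset\cH\text{ with }|A|\le j,\ c_A>0\Big\},
\end{equation}
where $0^{1-\alpha}=\infty$. By strict convexity there is a unique minimizer $u^{(j)}$, and its coordinates are positive. We have $u_l^{(1)}=1$, $\Gamma_1=\sum_l\omega_l$, and $\Gamma_j=\Gamma_d$ for $j\ge d$. The regimes will be separated by the scales
\[
t_j=N^{1/(j\alpha+1)}\quad(0\le j<d),\qquad t_d=\log N .
\]

All limits are taken as $N\to\infty$, and dependence on $N$ is usually omitted from the notation. We write $x\ll y$ if $x/y\to0$, $x\sim y$ if $x/y\to1$, and $x\asymp y$ if both $x/y$ and $y/x$ are bounded. The letter $C$ denotes positive constants that do not depend on $N$ and may change from line to line.

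\section{A static reinsurance problem}

An insurer with surplus $x$ pays the loading $L(\q)$ and loses roughly $M$ if one event ruins it. This suggests the cost
\begin{equation}\label{eq:Phi}
\Phi(x)=\inf_\q\big\{L(\q)+M\nu[Z_\q>x]\big\},\qquad x>0 .
\end{equation}
The function $\Phi$ is nonincreasing, and the treaty $q_l(y)=y\wedge(x/n)$ shows that
\begin{equation}\label{eq:Phiup}
\Phi(x)\le C\pi(x),\qquad x>0 .
\end{equation}
In this section $x=x_N$ is a sequence. For $\gamma\ge0$, the part of the loading that is due to claims above $\gamma x$ is
\[
L_\gamma(\q)=\sum_lc_l\theta_lE[X_l-q_l(X_l);\,X_l>\gamma x].
\]

\begin{lemma}\label{le:cap}
Let $1\le j\le d$, $x\gg t_j$ and $0<\gamma<1/(n+1)$. Put $v_l=(1-(n+1)\gamma)u_l^{(j)}$ for $l\in\cH$, and $v_l=\gamma$ otherwise. Given any sequence of treaties $\q$, let $\tilde q_l(y)=q_l(y)$ for $y\le\gamma x$ and $\tilde q_l(y)=y\wedge v_lx$ for $y>\gamma x$. Then
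\[
L_\gamma(\tilde\q)\le\big((1-(n+1)\gamma)^{1-\alpha}\Gamma_j+o(1)\big)\pi(x),\qquad M\nu[Z_{\tilde\q}>(1-\gamma)x]=o(\pi(x)).
\]
\end{lemma}

\begin{proof}
The first assertion follows from $L_\gamma(\tilde\q)\le\sum_lc_l\theta_lE(X_l-v_lx)^+$. For the second, let $A=\{l\in\cH:I_lX_l>\gamma x\}$. Almost surely $c_A>0$. Each class outside $A$ contributes at most $\gamma x$ to $Z_{\tilde\q}$. If $|A|\le j$, the classes in $A$ together contribute at most $(1-(n+1)\gamma)x$, so that $Z_{\tilde\q}\le(1-\gamma)x$. If $j=d$, the event $|A|>j$ has probability zero. If $j<d$, it has probability $O(x^{-(j+1)\alpha})$, and $Nx^{-(j+1)\alpha}=o(x^{1-\alpha})$ because $x\gg t_j$.
\end{proof}

\begin{lemma}\label{le:low}
Let $1\le j\le d$ and $1\ll x\ll t_{j-1}$. Let $\q$ be a sequence of treaties with $M\nu[Z_\q>x]=O(\pi(x))$. Every subsequence has a further subsequence, and a vector $u$ satisfying the constraints in \eqref{eq:Gamma}, along which the following hold for all $l\in\cH$, $s>u_l$ and $0\le\gamma\le s$:
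\begin{gather}
P(q_l(X_l)>sx)=o(x^{-\alpha}),\label{eq:low1}\\
\begin{split}
E[X_l-q_l(X_l);X_l>\gamma x]\ge{}&(\beta_ls^{1-\alpha}-o(1))\pi(x)\\
&+E[(X_l\wedge sx-q_l(X_l))^+;X_l>\gamma x].
\end{split}\label{eq:low2}
\end{gather}
\end{lemma}

\begin{proof}
By a diagonal argument we may assume that $x^\alpha P(q_l(X_l)>sx)$ has a limit $m_l(s)$ for every $l\in\cH$ and every rational $s>0$. Put $u_l=\inf\{s:m_l(s)=0\}\in[0,\infty]$. Then \eqref{eq:low1} holds.

Suppose that $\sum_{l\in A}u_l>1$ for some $A\subset\cH$ with $|A|\le j$ and $c_A>0$. Remove from $A$ the classes with $u_l=0$, and choose rationals $0<s_l<u_l$ with $\sum_{l\in A}s_l>1$. By independence of the claim sizes,
\[
\nu[Z_\q>x]\ge c_A\prod_{l\in A}P(q_l(X_l)>s_lx)\ge C^{-1}x^{-j\alpha}.
\]
Hence $Nx^{-j\alpha}=O(x^{1-\alpha})$, which contradicts $x\ll t_{j-1}$. So $u$ satisfies the constraints.

To prove \eqref{eq:low2}, we use
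\[
X_l-q_l(X_l)\ge(X_l-sx)^+\one_{\{q_l(X_l)\le sx\}}+(X_l\wedge sx-q_l(X_l))^+ .
\]
Dropping the indicator changes the expectation by $o(\pi(x))$. Indeed, for every $T>0$,
\[
E[X_l;q_l(X_l)>sx]\le TxP(q_l(X_l)>sx)+E[X_l;X_l>Tx]\le(o(1)+CT^{1-\alpha})\pi(x).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:static}
Let $1\le j\le d$. If $x\gg t_j$, then $\limsup\Phi(x)/\pi(x)\le\Gamma_j$. If $1\ll x\ll t_{j-1}$, then $\liminf\Phi(x)/\pi(x)\ge\Gamma_j$. In particular, $\Phi(x)\asymp\pi(x)$ whenever $1\ll x\ll N$.
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma \ref{le:cap} with $q_l(y)=y$, so that $L(\tilde\q)=L_\gamma(\tilde\q)$, and let $\gamma\downarrow0$. For the lower bound, take treaties that attain \eqref{eq:Phi} up to $o(\pi(x))$. By \eqref{eq:Phiup}, Lemma \ref{le:low} applies to them. Using \eqref{eq:low2} with $\gamma=0$ and $s\downarrow u_l$, we get $\liminf L(\q)/\pi(x)\ge\sum_{l\in\cH}\omega_lu_l^{1-\alpha}\ge\Gamma_j$ along the subsequence given there.
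\end{proof}

We also need two bounds that remain valid at the scales $t_j$ themselves.

\begin{lemma}\label{le:reg}
Let $0<\gamma\le1/(2n)$. With $C$ independent of $\gamma$:
\begin{itemize}
\item[(i)] $\Phi((1-\gamma)x)\le\Phi(x)+C\gamma\pi(x)$ for all $x>0$;
\item[(ii)] if $1\ll x\ll N$, then $\Phi((1+\gamma)x)\le\Phi(x)-C^{-1}\gamma\pi(x)$ for large $N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given $\q$, let $q_l'=q_l-\gamma x\one_{\{q_l>x/(2n)\}}$. Then $L(\q')\le L(\q)+C\gamma\pi(x)$. If $Z_\q\le x$, then either some retained claim has been reduced by $\gamma x$, or $Z_\q\le x/2$. In both cases $Z_{\q'}\le(1-\gamma)x$.

(ii) Let $\q$ attain \eqref{eq:Phi} up to $o(\pi(x))$. Then $c_lP(q_l(X_l)>x)\le C\pi(x)/M=o(x^{-\alpha})$. Put $q_l'(y)=y\wedge(q_l(y)+\gamma x/n)$. We have $Z_{\q'}\le Z_\q+\gamma x$ and, for any $l\in\cH$,
\[
L(\q)-L(\q')\ge c_l\theta_l\frac{\gamma x}nP(X_l>2x,\ q_l(X_l)\le x)\ge C^{-1}\gamma\pi(x).\qedhere
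\]
\end{proof}

\section{QVI and verification theorem}

In this section $N$ is fixed. Functions of the surplus are set equal to zero on $(-\infty,0)$. The inequalities that make up the QVI are
\begin{align}
&p(\q)v'(x)+\nu[v(x-Z_\q)-v(x)]-\eps v(x)\le0&&\text{for all }\q\text{ and }x\ge0,\label{eq:qvi1}\\
&v(x)\ge v(y)+k(x-y)-K&&\text{for all }0\le y<x.\label{eq:qvi2}
\end{align}
We first solve the equation associated with \eqref{eq:qvi1}, working with the logarithmic derivative.

\begin{lemma}\label{le:rho}
There is a nonincreasing function $\rho:[0,\infty)\to[\eps/c,(\eps+\lambda)/c]$, continuous on $(0,\infty)$, such that $W(x)=\exp\int_0^x\rho$ satisfies
\begin{equation}\label{eq:hjb}
\sup_\q\Big\{p(\q)\rho(x)-\nu\Big[1-\frac{W(x-Z_\q)}{W(x)}\Big]\Big\}=\eps,\qquad x\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
For a bounded nonincreasing function $\phi\ge0$, put
\[
(T\phi)(x)=\inf_{\q:\,p(\q)>0}\frac1{p(\q)}\Big\{\eps+\nu\Big[1-\one_{\{Z_\q\le x\}}\exp\Big(-\int_{x-Z_\q}^x\phi\Big)\Big]\Big\}.
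\]
The function $T\phi$ is nonincreasing and takes values in $[\eps/c,(\eps+\lambda)/c]$, and $T$ preserves order. Hence the iterates of the constant $(\eps+\lambda)/c$ decrease to a nonincreasing function $\rho$. Decreasing limits commute with infima, so $T\rho=\rho$. This gives \eqref{eq:hjb}, because $p(\q)\le c$ and treaties with $p(\q)\le0$ make the expression in \eqref{eq:hjb} nonpositive.

For continuity, let $0<x<x'$ and $t=x/x'$. In the infimum at $x'$ we may assume that $p(\q)\ge\eps/(2\rho(0))$. Use the treaty $t\q$ at $x$. Then $p(t\q)\ge p(\q)-C(1-t)$, and the events $\{tZ_\q\le x\}$ and $\{Z_\q\le x'\}$ coincide. On this event,
\[
\int_{x-tZ_\q}^x\rho\le\int_{x'-Z_\q}^{x'}\rho+(x'-x)\rho(0).
\]
So $0\le\rho(x)-\rho(x')=O(x'-x)$, locally uniformly on $(0,\infty)$.
\end{proof}

We write $W'=\rho W$ on $[0,\infty)$, and define
\[
h(x)=g-\frac\eps{\rho(x)},\qquad D_x(z)=\frac{W(x)-W(x-z)}{W'(x)}-z,\qquad J_x(\q)=L(\q)+\nu[D_x(Z_\q)].
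\]
The function $h$ is nonincreasing. By \eqref{eq:p}, equation \eqref{eq:hjb} is equivalent to
\begin{equation}\label{eq:h}
h(x)=\inf_\q J_x(\q).
\end{equation}
A minimizer is called an \emph{optimal treaty at $x$}. Let $Z^{(l)}=\sum_{i\ne l}I_iq_i(X_i)$. When the treaties of the other classes are held fixed, $J_x(\q)$ equals a constant plus $c_lE f_l(q_l(X_l))$, where
\begin{equation}\label{eq:f}
f_l(z)=-\theta_lz+E[D_x(z+Z^{(l)})\mid I_l=1].
\end{equation}
Since $W$ is upper semicontinuous and right-continuous on $\mathbb R$, the function $f_l$ is lower semicontinuous and left-continuous.

\begin{lemma}\label{le:sel}
There are optimal treaties $\q^x$, $x\ge0$, such that $q_l^x(y)$ is Borel in $(x,y)$. They satisfy $p(\q^x)\ge\eps/\rho(0)$.
\end{lemma}

\begin{proof}
Allow first randomized treaties. These are laws $G_l$ on $\{(y,z):0\le z\le y\}$ with first marginal $F_l$, used independently in different classes. They form a weakly compact metrizable set, on which $z$ is uniformly integrable. Hence $J_x(G)$ is lower semicontinuous in $G$, and jointly in $(x,G)$ for $x>0$. A lower semicontinuous function on the product of a metrizable space and a compact metrizable space has a Borel minimizer in its second variable (Bertsekas and Shreve, 1978, Proposition 7.33). Take such a minimizer, and any minimizer at $x=0$.

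For $l=1,\dots,n$ in turn, replace $G_l$ by the rule that maps $y$ to the largest minimizer of $f_l$ on $[0,y]$, where $f_l$ is computed from the current treaties of the other classes. This does not increase $J_x$. The rule is Borel in $(x,y)$. Indeed, it is at least $s$ exactly when $y\ge s$ and $\min_{[s,y]}f_l=\min_{[0,y]}f_l$, and by left-continuity these minima are infima over the left endpoint and the rational points. After $n$ steps we have a nonrandomized minimizer. Equality in \eqref{eq:hjb} gives $p(\q^x)\rho(x)\ge\eps$.
\end{proof}

Now let
\begin{equation}\label{eq:Theta}
\Theta=\max_{0\le a<b}\frac{k(b-a)-K}{W(b)-W(a)} .
\end{equation}
The ratio is positive only if $b-a>K/k$. Since $W'(x)\ge(\eps/c)e^{\eps x/c}$, it is at most $(2kc/\eps)e^{-\eps b/(2c)}$. So the maximum is positive and attained. From now on, $(a,b)=(a_N,b_N)$ denotes any maximizer.

\begin{theorem}[Verification theorem]\label{th:ver}
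For $0\le x\le b$ we have $V_N(x)=\Theta W(x)$. It is optimal to use the treaty $\q^{U_{t-}}$ at time $t$, and to pay $b-a$ whenever the surplus reaches $b$.
\end{theorem}

\begin{proof}
The function $v=\Theta W$ satisfies \eqref{eq:qvi1} by \eqref{eq:hjb}, and \eqref{eq:qvi2} by \eqref{eq:Theta}. Take any admissible strategy, apply the change of variables formula to $e^{-\eps t}v(U_t)$ up to ruin, and compensate the claims. The value chosen for $v'(0)$ is immaterial, since $p(\q_t)=0$ for almost every $t$ with $U_t=0$. The compensated sum is a martingale because $U_t\le x+ct$. As $v\ge0$, we obtain
\[
E_x\big[e^{-\eps t}v(U_t);\,t<\tau\big]+E_x\Big[\sum_{\tau_i\le t}e^{-\eps\tau_i}(k\xi_i-K)\one_{\{\tau_i<\tau\}}\Big]\le v(x).
\]
Letting $t\to\infty$ gives $V_N\le v$.

Under the stated strategy, the motion between jumps is defined by $dt=dy/p(\q^y)$, and its speed is bounded above and away from zero. Payments are at least $(b-a)/c$ apart, so the strategy is admissible. Ruin can occur only by a claim, and equality holds in \eqref{eq:qvi1} along the path and in \eqref{eq:qvi2} at each payment. So the last display is an equality. Its first term tends to zero because $U_t\le b$.
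\end{proof}

The point $b$ minimizes $\Theta W(y)-ky$ over $y>a$, and the point $a$ maximizes it over $[0,b)$. Therefore
\begin{equation}\label{eq:fit}
\Theta W'(b)=k,\qquad \Theta W'(a+)\le k,\qquad \Theta W'(a)=k\ \text{ if }a>0 .
\end{equation}

\section{Estimates for the solution to QVI}

We show that the dynamic cost $h$ is close to the static cost $\Phi$. Put $e_N=\nu[Y\wedge(Y^2/M)]$. By \eqref{eq:tail},
\begin{equation}\label{eq:e}
e_N\asymp N^{1-\alpha}\ \ (\alpha<2),\qquad e_N\asymp\frac{\log N}N\ \ (\alpha=2),\qquad e_N\asymp\frac1N\ \ (\alpha>2).
\end{equation}
Since $\rho$ is nonincreasing, $W(x-z)\le W(x)e^{-\rho(x)z}\one_{\{z\le x\}}$. Together with $t-1+e^{-t}\le t\wedge t^2$, this yields
\begin{equation}\label{eq:Dlow}
D_x(z)\ge-\big(z\wedge\rho(x)z^2\big)+\frac{e^{-\rho(x)z}}{\rho(x)}\one_{\{z>x\}} .
\end{equation}
If $M\rho(x)\le1$, then \eqref{eq:h} and \eqref{eq:Dlow} give $h(x)\ge-e_N$. Otherwise $h(x)>0$. Hence, for all $x\ge0$,
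\begin{equation}\label{eq:rholow}
h(x)\ge-e_N,\qquad M\rho(x)=\frac1{1-h(x)/g}\ge1-\frac{e_N}g .
\end{equation}
All upper bounds will come from the next lemma.

\begin{lemma}\label{le:key}
Let $L(\q)\le g$, $\zeta>0$, $\ell>0$ and $y\ge\zeta+\ell$. Then
\[
(g-L(\q))\rho(y)\le\eps+\nu[Z_\q>\zeta]+\frac{\nu[(Z_\q\wedge\zeta)^2]}{2\ell}\big(\rho(y-\zeta-\ell)-\rho(y)\big).
\]
\end{lemma}

\begin{proof}
Write $Z=Z_\q$ and let $y-\ell\le x\le y$. Since $1-e^{-t}\le t$,
\[
1-\frac{W(x-Z)}{W(x)}\le\int_0^{Z\wedge\zeta}\rho(x-t)\,dt+\one_{\{Z>\zeta\}} .
\]
Also $p(\q)\ge g-L(\q)+\nu[Z\wedge\zeta]$. So \eqref{eq:hjb} and $\rho(y)\le\rho(x)$ give
\[
(g-L(\q))\rho(y)\le\eps+\nu[Z>\zeta]+\nu\Big[\int_0^{Z\wedge\zeta}(\rho(x-t)-\rho(x))\,dt\Big].
\]
Average this over $x\in[y-\ell,y]$. The result follows because, for $0\le t\le\zeta$,
\[
\int_{y-\ell}^y(\rho(x-t)-\rho(x))\,dx=\int_{y-\ell-t}^{y-\ell}\rho-\int_{y-t}^y\rho\le t\big(\rho(y-\zeta-\ell)-\rho(y)\big).\qedhere
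\]
\end{proof}

\begin{lemma}\label{le:crude}
For large $N$ the following hold.
\begin{itemize}
\item[(i)] $W(y)\le Ce^{2y/M}$ for all $y\ge0$.
\item[(ii)] If $x\gg\log N$, then $M\rho(y)\to1$ uniformly in $y\ge x$.
\item[(iii)] For fixed $s>0$ and all $y\ge N^s$, we have $M\rho(y)\le1+C\pi(y)(\log N)^{\alpha-1}+C/N$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $q_l(y)=y\wedge v$ for all $l$. There is a constant $v_0$ such that $L(\q)\le g/2$ for $v\ge v_0$, and always $L(\q)\le C\pi(v)$. Let $\zeta=nv$ and $\ell=nv\,\nu[Y]/g$, and write $\zeta+\ell=C_1v$. Then $Z_\q\le\zeta$ and $\nu[Z_\q^2]/(2\ell)\le g/2\le g-L(\q)$. With $\bar\rho=\eps/(g-L(\q))$, Lemma \ref{le:key} gives
\[
\rho(y)-\bar\rho\le\tfrac12\big(\rho(y-C_1v)-\bar\rho\big),\qquad y\ge C_1v .
\]
Iterating, and using $\rho(0)\le C$, we get
\[
M\rho(y)\le\min\{2,\,1+C\pi(v)\}+CM2^{-y/(C_1v)},\qquad y\ge0,\ v\ge v_0 .
\]
For (i), take $v=v_0$ and integrate. For (ii), let $N\to\infty$ and then $v\to\infty$, and use \eqref{eq:rholow}. For (iii), take $v=y/(2C_1\log_2N)$.
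\end{proof}

\begin{theorem}\label{th:red}
For each fixed $s\in(0,1/2)$, uniformly in $N^s\le x\le N^{1-s}$,
\[
h(x)=\Phi(x)+o(\pi(x))+O(e_N).
\]
\end{theorem}

\begin{proof}
Take any sequence $x$ in this range, and fix a small $\gamma>0$. By Lemma \ref{le:crude}(ii), $M\rho(x)\to1$.

For large $N$ we have $e^{-\rho(x)z}/\rho(x)\ge(1-2\gamma)M$ when $z\le\gamma M$. So \eqref{eq:Dlow} gives, for every treaty,
\[
J_x(\q)\ge L(\q)+(1-2\gamma)M\nu[Z_\q>x]-M\nu[Y>\gamma M]-2e_N .
\]
Here $M\nu[Y>\gamma M]=O(N^{1-\alpha})=o(\pi(x))$. Therefore
\begin{equation}\label{eq:red1}
h(x)\ge(1-2\gamma)\Phi(x)-o(\pi(x))-2e_N .
\end{equation}

For the upper bound, let $\zeta=(1-2\gamma)x$ and $\ell=\gamma x$, and let $\q$ attain $\Phi(\zeta)$ up to $o(\pi(x))$. Then $L(\q)\to0$. Choose $\kappa\in(0,1)$ with $1+\kappa<\alpha$. We have $\nu[(Z_\q\wedge\zeta)^2]\le x^{1-\kappa}\nu[Y^{1+\kappa}]$. By Lemma \ref{le:crude}(iii), \eqref{eq:e} and \eqref{eq:rholow},
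\[
M(\rho(\gamma x)-\rho(x))=O\big(\pi(x)(\log N)^{\alpha-1}+e_N\big).
\]
Since $x^{-\kappa}(\log N)^{\alpha-1}\to0$, Lemma \ref{le:key} with $y=x$ gives
\[
(g-L(\q))M\rho(x)\le g+M\nu[Z_\q>\zeta]+o(\pi(x)+e_N).
\]
Divide by $M\rho(x)$, and use \eqref{eq:Phiup} and Lemma \ref{le:reg}(i). This yields
\begin{equation}\label{eq:red2}
h(x)\le\Phi(\zeta)+o(\pi(x)+e_N)\le\Phi(x)+C\gamma\pi(x)+o(\pi(x)+e_N).
\end{equation}
As $\gamma$ is arbitrary, the theorem follows from \eqref{eq:Phiup}, \eqref{eq:red1} and \eqref{eq:red2}.
\end{proof}

\section{The optimal reinsurance form}

\begin{theorem}\label{th:treaty}
Assume \eqref{eq:tail}. Let $1\le j\le d$ and $t_j\ll x\ll t_{j-1}$, and let $\q$ be any sequence of optimal treaties at $x$. For every heavy class $l$, every $\gamma\in(0,1)$ and all large $N$, the following hold for $F_l$-almost every $y$:
\begin{align}
\big|q_l(y)-y\wedge u_l^{(j)}x\big|&\le\gamma x&&\text{if }\ y\le(1-\gamma)\frac M{1+\theta_l},\label{eq:tr1}\\
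q_l(y)&=y&&\text{if }\ y\ge(1+\gamma)\frac M{1+\theta_l}.\label{eq:tr2}
\end{align}
\end{theorem}

\begin{proof}
We have $\log N\ll x\ll N$. By Lemma \ref{le:crude}(ii), $1/\rho(x)\sim M$, and $W'(y)/W'(x)\to1$ uniformly on $[\gamma x,x]$ for each $\gamma>0$. Together with \eqref{eq:Dlow} and the definition of $D_x$, this gives
\begin{equation}\label{eq:D}
\begin{gathered}
\sup_{z\le(1-\gamma)x}|D_x(z)|=o(x),\qquad\inf_{z\le x}D_x(z)\ge-o(x),\\
-z\le D_x(z)\le\frac1{\rho(x)}-z,\quad\text{with equality on the right for }z>x .
\end{gathered}
\end{equation}

\emph{Step 1: convergence in mean.} We compare $\q$ with a treaty that differs from it only on large claims. Fix $0<\gamma<1/(n+1)$, let $\tilde\q$ be as in Lemma \ref{le:cap}, and let $S$ be the event that $I_lX_l>\gamma x$ for some $l$. Then $\nu[S]=O(x^{-\alpha})$, and $Z_\q=Z_{\tilde\q}\le x$ outside $S$. Since $J_x(\q)\le J_x(\tilde\q)$,
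\[
L_\gamma(\q)+\nu[D_x(Z_\q);S]\le L_\gamma(\tilde\q)+\nu[D_x(Z_{\tilde\q});S].
\]
By \eqref{eq:D} and Lemma \ref{le:cap}, the last term is at most $o(\pi(x))$. On $\{Z_\q>x\}$ we have $D_x(Z_\q)\ge M/3-(Y-M/3)^+$ for large $N$, and $\nu[(Y-M/3)^+]=O(\pi(M))=o(\pi(x))$. On the rest of $S$ we have $D_x(Z_\q)\ge-o(x)$. Hence
\begin{equation}\label{eq:near}
L_\gamma(\q)+\frac M3\nu[Z_\q>x]\le\big((1-(n+1)\gamma)^{1-\alpha}\Gamma_j+o(1)\big)\pi(x).
\end{equation}

Thus Lemma \ref{le:low} applies. Take a subsequence and a vector $u$ from that lemma. By \eqref{eq:low2} and \eqref{eq:near},
\[
\sum_{l\in\cH}\omega_l(u_l\vee\gamma)^{1-\alpha}\le(1-(n+1)\gamma)^{1-\alpha}\Gamma_j .
\]
Letting $\gamma\downarrow0$, we see that $u$ is the unique minimizer $u^{(j)}$. Now take $\gamma<\min_lu_l$ and keep the last term of \eqref{eq:low2}. For $l\in\cH$ this gives
\[
\limsup\frac{c_l\theta_l}{\pi(x)}E[(X_l\wedge u_lx-q_l(X_l))^+;X_l>\gamma x]\le\big((1-(n+1)\gamma)^{1-\alpha}-1\big)\Gamma_j .
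\]
As $\gamma\downarrow0$, the left side increases and the right side tends to zero. The initial subsequence was arbitrary. So, along the whole sequence, for all $l\in\cH$, $s>u_l^{(j)}$ and $\gamma>0$,
\begin{equation}\label{eq:mean}
P(q_l(X_l)>sx)=o(x^{-\alpha}),\qquad E[(X_l\wedge u_l^{(j)}x-q_l(X_l))^+;X_l>\gamma x]=o(\pi(x)).
\end{equation}

\emph{Step 2: the truncation point.} Fix $l\in\cH$ and $\gamma\in(0,1)$. For $F_l$-almost every $y$, the value $q_l(y)$ minimizes the function $f_l$ of \eqref{eq:f} on $[0,y]$. It therefore lies between the smallest and the largest minimizer. Both are nondecreasing in $y$, and replacing $q_l$ by either of them gives another optimal treaty, to which \eqref{eq:mean} applies. So it suffices to prove \eqref{eq:tr1} and \eqref{eq:tr2} for all $y$ when $q_l$ is one of these two functions.

We have $E[Z^{(l)}\mid I_l=1]\le\sum_i\mu_i$, and hence $P(Z^{(l)}>x/2\mid I_l=1)\to0$. It follows from \eqref{eq:D} that
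\[
f_l(0)=o(M),\qquad\min_{[0,x]}f_l\ge-Cx=-o(M),\qquad f_l(z)=(1+o(1))M-(1+\theta_l)z\quad(z>x),
\]
where the last $o(1)$ does not depend on $z$. This proves \eqref{eq:tr2}. It also shows that, for $y\le\bar y:=(1-\gamma)M/(1+\theta_l)$, all minimizers on $[0,y]$ lie in $[0,x]$. Thus $q_l$ is constant on $[x,\bar y]$.

\emph{Step 3: uniform convergence.} We have $P(x\le X_l\le\bar y)\sim\beta_lx^{-\alpha}$. By the first part of \eqref{eq:mean}, the value of $q_l$ on $[x,\bar y]$ is at most $(u_l^{(j)}+o(1))x$. By monotonicity, $q_l(y)\le y\wedge u_l^{(j)}x+o(x)$ uniformly in $y\le\bar y$.

Suppose that, along a subsequence, $q_l(y)<y'-\gamma x$ for some $y$, where $y'=y\wedge u_l^{(j)}x$. Then $\gamma x<y'\le x$. By monotonicity, $q_l(w)\le w-\gamma x/2$ for all $w\in(y'-\gamma x/2,y']$. By \eqref{eq:tail}, this interval has $F_l$-measure at least $C^{-1}x^{-\alpha}$. That contradicts the second part of \eqref{eq:mean}, used with $\gamma/2$. So \eqref{eq:tr1} holds.
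\end{proof}

\begin{remark}
Ruin by $j+1$ simultaneous large claims costs about $Nx^{-(j+1)\alpha}$ per unit time, and the cover that prevents it costs about $x^{1-\alpha}$. The two are equal at $x=N^{1/(j\alpha+1)}$. The truncation in \eqref{eq:tr2} comes from limited liability: covering a claim $y$ costs about $(1+\theta_l)y$ per unit of intensity, and saves a business worth about $M$.
\end{remark}

\section{The value function and the optimal barriers}

Put
\[
Q=\sqrt{2KM/k},\qquad \Delta=M+b-V_N(b)/k .
\]
The number $\Delta$ measures, before tax, the loss from holding capital, buying reinsurance, paying transaction costs and risking ruin.

\begin{theorem}\label{th:barrier}
Assume \eqref{eq:tail}, and let $(a,b)$ be any maximizer in \eqref{eq:Theta}. Then $V_N(x)\asymp N$ uniformly in $0\le x\le b$, and
\begin{equation}\label{eq:value}
0\le V_N(x)-k(M+x-\Delta)\le K,\qquad a\le x\le b .
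\end{equation}
\begin{itemize}
\item[(i)] If $1<\alpha<2$, then $a\sim b\sim(\Gamma_1N/\delta)^{1/\alpha}$ and $\Delta\sim\frac\alpha{\alpha-1}\,a$.
\item[(ii)] If $\alpha=2$, then $a\sim A\sqrt N$, $b\sim B\sqrt N$ and $\Delta\sim(A+B)\sqrt N$, where $0<A<B$ are determined by
\[
AB=\frac{\Gamma_1}\delta,\qquad\frac{B^2-A^2}2-AB\log\frac BA=\frac{Kg}{k\delta}.
\]
\item[(iii)] If $\alpha>2$, let $a_*=\inf\{x>0:\Phi(x)\le\eps Q\}$. Then $a\sim a_*\asymp N^{1/(2\alpha-2)}$, and each of $b$ and $\Delta$ equals
\begin{equation}\label{eq:three}
Q+a_*+\frac1{\eps Q}\int_{a_*}^\infty\Phi(x)\,dx+o(a_*).
\end{equation}
If moreover $\alpha\ne3$, then \eqref{eq:three} equals $Q+\frac{\alpha-1}{\alpha-2}\,a+o(a)$, and
\begin{equation}\label{eq:a}
a\sim\Bigg(\frac\Gamma{\alpha-1}\sqrt{\frac{kN}{2Kg\delta}}\Bigg)^{1/(\alpha-1)},\qquad
\Gamma=\begin{cases}\Gamma_1,&2<\alpha<3,\\ \Gamma_2,&\alpha>3.\end{cases}
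\end{equation}
\end{itemize}
\end{theorem}

\noindent\emph{Proof.}
Inequality \eqref{eq:value} follows from \eqref{eq:qvi2}, applied to the pairs $(a,x)$ and $(x,b)$, and from
\begin{equation}\label{eq:jump}
V_N(b)-V_N(a)=k(b-a)-K .
\end{equation}
The rest of the proof has three parts.

\subsection{Location of the barriers}

Put
\[
\sigma=N^{\max\{1/\alpha,\,1/2\}},\qquad\sigma_0=(N/\sigma)^{1/(\alpha-1)} .
\]
Then $\sigma_0=\sigma$ for $\alpha\le2$, and $\sigma_0=N^{1/(2\alpha-2)}\ll\sigma$ for $\alpha>2$. Also $\pi(\sigma_0)\asymp\sigma/N$ and, by \eqref{eq:e}, $e_N=o(\sigma/N)$. For each fixed $T\ge2$, Theorem \ref{th:red} and \eqref{eq:Phiup} give
\begin{equation}\label{eq:window}
h(x)=O(\sigma/N)\quad\text{uniformly on }[\sigma_0/T,\,T\sigma].
\end{equation}
We claim that $a$ and $b$ lie in this interval for some fixed $T$.

By \eqref{eq:window}, $W'\le W(\sigma)(1+C\sigma/N)/M$ on $[\sigma,2\sigma]$. Testing \eqref{eq:Theta} with the pair $(\sigma,2\sigma)$, and using $N\le\sigma^2$, we get
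\begin{equation}\label{eq:test}
\Theta W(\sigma)\ge k(M-C\sigma).
\end{equation}
Lemma \ref{le:crude}(i) gives $W(\sigma)\le C$, so $V_N(0)=\Theta\ge C^{-1}N$. By \eqref{eq:fit} and \eqref{eq:rholow},
\begin{equation}\label{eq:Vb}
V_N(b)=\frac k{\rho(b)}=k\Big(M-\frac{h(b)}\eps\Big)\le k(M+o(\sigma)).
\end{equation}
Hence $V_N\asymp N$ on $[0,b]$, and $\rho(b)\le C/N$.

If $b\ge\sigma$, then $W(b)/W(\sigma)\ge1+(b-\sigma)/(2M)$ by \eqref{eq:rholow}, so \eqref{eq:test} and \eqref{eq:Vb} give $b\le C\sigma$. If $b<\sigma$, then $W(\sigma)/W(b)\le e^{\rho(b)\sigma}\le1+C\sigma/N$. In both cases $b\le C\sigma$ and $V_N(b)\ge k(M-C\sigma)$. By \eqref{eq:fit} and \eqref{eq:jump},
\[
1/\rho(a+)\ge V_N(a)/k\ge M-C\sigma .
\]
So $h(x)\le C\sigma/N$ for all $x>a$. On the other hand, Theorems \ref{th:static} and \ref{th:red} give
\[
h(\sigma_0/T)\ge(\Gamma_1T^{\alpha-1}-o(1))\pi(\sigma_0).
\]
For a large fixed $T$ this forces $a\ge\sigma_0/T$, and the claim follows. In particular $a>0$.

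Now put $\psi(x)=x+h(x)/\eps=x+M-1/\rho(x)$. By \eqref{eq:fit} and \eqref{eq:jump},
\begin{equation}\label{eq:F1}
\Delta=\psi(b),\qquad\psi(a)=\psi(b)-K/k .
\end{equation}
On $[\sigma_0/T,T\sigma]$, \eqref{eq:window} gives
\[
M\rho(x)=1+\frac{h(x)}g+O(\sigma^2/N^2),\qquad\log\frac{W(x)}{W(b)}=\frac{x-b}M+O(\sigma^2/N^2).
\]
Therefore $W'(x)/W'(b)=1+(\psi(x)-\psi(b))/M+O(\sigma^2/N^2)$ there. By \eqref{eq:Theta} and \eqref{eq:fit}, we have $\int_{a'}^{b'}(1-W'(x)/W'(b))\,dx\le K/k$ for all $a'<b'$, with equality for $(a,b)$. So, for $a'<b'$ in $[\sigma_0/T,T\sigma]$,
\begin{equation}\label{eq:F2}
\int_{a'}^{b'}(\psi(b)-\psi(x))\,dx\le\frac{Q^2}2+O(\sigma^3/N),\quad\text{with equality for }(a',b')=(a,b).
\end{equation}

\subsection{The case of $\alpha\le2$}

Here $\sigma_0=\sigma=N^{1/\alpha}$ and $t_1\ll\sigma\ll t_0$. By Theorems \ref{th:static} and \ref{th:red}, locally uniformly in $y>0$,
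\[
\frac{\psi(\sigma y)}\sigma\to\psi_0(y):=y+\frac{\Gamma_1}\delta\pi(y).
\]
The function $\psi_0$ is strictly convex and tends to infinity at $0$ and at $\infty$. Its minimum is $\alpha y_*/(\alpha-1)$, attained at $y_*=(\Gamma_1/\delta)^{1/\alpha}$.

Let $(A,B)$ be a limit point of $(a/\sigma,b/\sigma)$, and let $\chi=\lim Q^2/(2\sigma^2)$. By \eqref{eq:F1}, $\psi_0(A)=\psi_0(B)$, and this number is the corresponding limit of $\Delta/\sigma$. Since $T$ can be taken arbitrarily large, \eqref{eq:F2} gives
\[
\int_{A'}^{B'}(\psi_0(B)-\psi_0(y))\,dy\le\chi\quad\text{for all }0<A'\le B',
\]
with equality for $(A,B)$. If $\alpha<2$, then $\chi=0$. Hence $\psi_0(B)=\min\psi_0$ and $A=B=y_*$, which proves (i).

If $\alpha=2$, then $\chi=Kg/(k\delta)>0$, so $A<B$. The equation $\psi_0(A)=\psi_0(B)$ becomes $AB=\Gamma_1/\delta$, with common value $A+B$. The integral over $[A,B]$ equals $(B^2-A^2)/2-AB\log(B/A)$. It increases strictly with the level $\psi_0(B)$, so $(A,B)$ is unique. This proves (ii).

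\subsection{The case of $\alpha>2$}

Here $\sigma=\sqrt N\asymp Q$. Put $\varphi=h/\eps$. By Theorem \ref{th:red},
\begin{equation}\label{eq:varphi}
\varphi(x)=\Phi(x)/\eps+o(N\pi(x))+O(1)\quad\text{uniformly on }[a,b].
\end{equation}
The equality in \eqref{eq:F2} reads
\[
(b-a)^2=Q^2+2\int_a^b(\varphi(x)-\varphi(b))\,dx+O(\sqrt N).
\]
Since $\varphi$ is nonincreasing, it follows that $b\asymp\sqrt N$. As $(3-\alpha)(\alpha-1)<1$, we have $N^{(3-\alpha)/2}=o(\sigma_0)$. Therefore
\[
\varphi(b)=o(\sigma_0),\qquad N\int_b^\infty\pi=o(\sigma_0\sqrt N).
\]
Also $N\int_a^\infty\pi=O(\sigma_0\sqrt N)$, because $a\ge\sigma_0/T$. Using \eqref{eq:Phiup} and \eqref{eq:varphi}, we obtain
\[
(b-a)^2=Q^2+\frac2\eps\int_a^\infty\Phi+o(\sigma_0\sqrt N),
\]
in which the middle term is $O(\sigma_0\sqrt N)$. Taking square roots gives
\begin{equation}\label{eq:gap}
b-a=Q+\frac1{\eps Q}\int_a^\infty\Phi+o(\sigma_0)\sim Q .
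\end{equation}

By \eqref{eq:F1}, $\varphi(a)=b-a+\varphi(b)-K/k\sim Q$. Since $N\pi(a)=O(\sqrt N)$, \eqref{eq:varphi} gives $\Phi(a)\sim\eps Q$. Hence $a\asymp\sigma_0$ by Theorem \ref{th:static}. For each small $\gamma>0$, Lemma \ref{le:reg}(ii) now shows that
\[
\Phi((1+\gamma)a)<\eps Q<\Phi(a/(1+\gamma))
\]
for large $N$. Thus $a\sim a_*$. Formula \eqref{eq:three} follows from \eqref{eq:gap} and $\Delta=b+\varphi(b)$.

It remains to place $\sigma_0=N^{1/(2\alpha-2)}$ on the staircase. If $\alpha<3$ or $d=1$, then $t_1\ll\sigma_0\ll t_0$; recall that $\Gamma_2=\Gamma_1$ when $d=1$. If $\alpha>3$ and $d\ge2$, then $\alpha+1<2\alpha-2<2\alpha+1$, so $t_2\ll\sigma_0\ll t_1$. For $\alpha\ne3$, Theorem \ref{th:static} therefore gives $\Phi(ya)\sim\Gamma\pi(ya)$ for each $y>0$. So
\[
\Gamma\pi(a)\sim\eps Q=\sqrt{2Kg\delta/(kN)},
\]
which is \eqref{eq:a}. By \eqref{eq:Phiup} and dominated convergence, $\int_a^\infty\Phi\sim a\Gamma\pi(a)/(\alpha-2)\sim\eps Qa/(\alpha-2)$. This completes the proof. \hfill$\Box$

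\begin{remark}
In case (i), the barriers satisfy $N\sum_l\theta_lc_l\bar F_l(a)\sim\delta$. The optimal capital is thus a quantile of the claim sizes, at which the marginal reinsurance loading equals the cost of capital.
\end{remark}

\begin{corollary}\label{co:two}
Let $(a^0,b^0)$ be optimal barriers for independent classes with the same $c_l$, $F_l$, loadings and costs. Then $b/b^0\to1$ for every $\alpha>1$. If $\alpha<3$, then $a/a^0\to1$. If $\alpha>3$, then
\[
a/a^0\to(\Gamma_2/\Gamma_1)^{1/(\alpha-1)}\in[1,2].
\]
Join distinct $l,l'\in\cH$ by an edge when $c_{\{l,l'\}}>0$. The last limit exceeds $1$ if and only if there is an edge. It equals $2$ if and only if the edges can be given nonnegative weights whose sum at each $l\in\cH$ is $\omega_l$.
\end{corollary}

\begin{proof}
The independent model has $d=1$ and the same $g$ and $\Gamma_1$, so the limits follow from Theorem \ref{th:barrier}. The vector $u\equiv1$ is feasible for $\Gamma_2$ exactly when there is no edge. The vector $u\equiv1/2$ is always feasible, so $\Gamma_2\le2^{\alpha-1}\Gamma_1$. At this vector the active constraints are those of the edges. By the Kuhn--Tucker conditions, it is optimal exactly when there are nonnegative multipliers on the edges with sum $(\alpha-1)2^\alpha\omega_l$ at each $l$.
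\end{proof}

\section{The strategy of the diffusion model}

Let $n=2$ and $\alpha>2$, and assume $0=F_l(0)<F_l(y)<1$ for $y>0$. The results of Chen et al.\ (2020, Sections 5 and 6) then apply to the diffusion approximation. Their strategy has levels $0\le\tilde x\le x_0<x_1$. It buys no reinsurance above $x_0$, and pays the surplus down to $\tilde x$ on reaching $x_1$. Put $K_1=\nu[Y^2]/2$. In our time units, their value function $v$ has the following properties.
\begin{itemize}
\item[(P1)] We have $v(0)=0$ and $v\in C^2(0,x_1)$. On $(0,x_0]$ we have $v'>0$, $v''\le0$ and $K_1v''+gv'\le\eps v$. At $x_0$ the last two inequalities are equalities.
\item[(P2)] For $0\le t\le x_1-x_0$, we have $v'(x_0+t)=v'(x_0)R(t)$, where
\[
R(t)=\frac{r_+e^{r_-t}-r_-e^{r_+t}}{r_+-r_-}
\]
and $r_-<0<r_+$ are the roots of $K_1r^2+gr=\eps$.
\item[(P3)] We have $v'\le k$ on $(\tilde x,x_1]$, $v'(x_1)=k$, and $\int_{\tilde x}^{x_1}(k-v')=K$.
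\end{itemize}
Let $V_N^D(x)$ be the expected discounted net dividends when this strategy is used in the model of Section 2.

\begin{theorem}\label{th:diff}
Under \eqref{eq:tail} and the assumptions of this section, for each fixed $x\ge0$,
\[
V_N^D(x)\le C\sqrt N(\log N)^\alpha,\qquad\text{and hence}\qquad\frac{V_N^D(x)}{V_N(x)}\le C\frac{(\log N)^\alpha}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Put $z=v/v'$. By (P1), $z$ is nonnegative and increasing on $(0,x_0]$, with $z(x_0)=M$, and
\[
z'=1-z\frac{v''}{v'}\ge1+\frac g{K_1}z\Big(1-\frac zM\Big).
\]
Therefore $x_0\le2\int_0^{M/2}(1+gz/(2K_1))^{-1}dz=O(\log N)$.

Let $T=x_1-x_0$. The function $R$ is convex and increasing, with $R(0)=1$, and $v'$ is smallest at $x_0$. So (P3) gives
\[
\frac{kT}2\Big(1-\frac1{R(T)}\Big)\le K\le kx_1\Big(1-\frac1{R(T)}\Big).
\]
Since $r_+\sim1/M$ and $r_-\to-g/K_1$, we have $1+(T-C)/(2M)\le R(T)\le e^{r_+T}$ for large $N$. The left inequality in the display now gives $T=O(\sqrt N)$, so $x_1=O(\sqrt N)$. The right inequality gives $K\le kx_1r_+T$, so $T\to\infty$.

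The surplus has no upward jumps. Between two payments it must therefore pass through $x_0+1$. From there it rises at rate $c$, without reinsurance, and needs time $1/c$ to reach $x_0+2<x_1$. By the strong Markov property, the probability of ruin before the next payment is at least
\[
(1-e^{-\lambda/c})P(Y>x_0+2)\ge C^{-1}(\log N)^{-\alpha}.
\]
The expected number of payments is thus at most $C(\log N)^\alpha$, and for large $N$ each of them is at most $x_1$. Finally, $V_N(x)\asymp N$ by Theorem \ref{th:barrier}.
\end{proof}

\section{Examples}

\begin{example}
Take two heavy classes that can be hit by the same event. Then $d=2$, and \eqref{eq:Gamma} gives
\[
u_l^{(2)}=\frac{\omega_l^{1/\alpha}}{\omega_1^{1/\alpha}+\omega_2^{1/\alpha}},\qquad\Gamma_2=\big(\omega_1^{1/\alpha}+\omega_2^{1/\alpha}\big)^\alpha .
\]
For $\log N\ll x\ll N^{1/(\alpha+1)}$, the two retentions divide the surplus in the proportions $u^{(2)}_l$. For $N^{1/(\alpha+1)}\ll x\ll N$, each retention is asymptotically the whole surplus. If $\omega_1=\omega_2$ and $\alpha>3$, the lower barrier is asymptotically twice the barrier for independent classes, for every positive common shock intensity.
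\end{example}

\begin{example}
Take four identical classes with $\alpha=4$, and suppose that some group of events can hit all of them. By symmetry, $u_l^{(j)}=1/j$ and $\Gamma_j=j^3\Gamma_1$ for $j\le4$. Theorem \ref{th:treaty} gives the following retentions.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|}\hline
Surplus & Asymptotic retention in each class\\ \hline
$\log N\ll x\ll N^{1/13}$ & $x/4$\\
$N^{1/13}\ll x\ll N^{1/9}$ & $x/3$\\
$N^{1/9}\ll x\ll N^{1/5}$ & $x/2$\\
$N^{1/5}\ll x\ll N$ & $x$\\ \hline
\end{tabular}
\end{center}
The lower barrier has order $N^{1/6}$ and lies in the third row. The upper barrier has order $N^{1/2}$ and lies in the fourth. The insurer is therefore protected against two simultaneous large claims just after a dividend, and against only one just before the next. The scales here differ by small powers of $N$, so the steps are well separated only for very large portfolios.
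\end{example}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Albrecher, H., Chen, B., Vatamidou, E. and Zwart, B. (2020). Finite-time ruin probabilities under large-claim reinsurance treaties for heavy-tailed claim sizes. Journal of Applied Probability 57(2), 513--530.

Asmussen, S., H{\o}jgaard, B. and Taksar, M. (2000). Optimal risk control and dividend distribution policies. Example of excess-of loss reinsurance for an insurance corporation. Finance and Stochastics 4(3), 299--324.

Avram, F., Palmowski, Z. and Pistorius, M. (2007). On the optimal dividend problem for a spectrally negative L\'evy process. The Annals of Applied Probability 17(1), 156--180.

Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. Mathematical Finance 15(2), 261--308.

Bai, L., Cai, J. and Zhou, M. (2013). Optimal reinsurance policies for an insurer with a bivariate reserve risk process in a dynamic setting. Insurance: Mathematics and Economics 53(3), 664--670.

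Bai, L., Guo, J. and Zhang, H. (2010). Optimal excess-of-loss reinsurance and dividend payments with both transaction costs and taxes. Quantitative Finance 10(10), 1163--1172.

B\"auerle, N. (2004). Approximation of optimal reinsurance and dividend payout policies. Mathematical Finance 14(1), 99--113.

Baumol, W.J. (1952). The transactions demand for cash: an inventory theoretic approach. Quarterly Journal of Economics 66(4), 545--556.

Bertsekas, D.P. and Shreve, S.E. (1978). Stochastic Optimal Control: The Discrete Time Case. Academic Press, New York.

Boonen, T.J. and Dela Vega, E.J.C. (2025). Optimal dividend, reinsurance and capital-injection strategies for collaborating business lines: the case of excess-of-loss reinsurance. arXiv:2511.11383.

Chen, M., Yuen, K.C. and Wang, W. (2020). Optimal reinsurance and dividends with transaction costs and taxes under thinning structure. arXiv:2007.00233.

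Cohen, A. and Young, V.R. (2021). Optimal dividend problem: asymptotic analysis. SIAM Journal on Financial Mathematics; arXiv:2007.10834.

Gajek, L. and Zagrodny, D. (2004). Reinsurance arrangements maximizing insurer's survival probability. Journal of Risk and Insurance 71(3), 421--435.

Han, X., Liang, Z. and Yuen, K.C. (2018). Optimal proportional reinsurance to minimize the probability of drawdown under thinning-dependence structure. Scandinavian Actuarial Journal 2018(10), 863--889.

Hipp, C. and Vogt, M. (2003). Optimal dynamic XL reinsurance. ASTIN Bulletin 33(2), 193--207.

Kaluszka, M. (2005). Truncated stop loss as optimal reinsurance agreement in one-period models. ASTIN Bulletin 35(2), 337--349.

Loeffen, R. (2009). An optimal dividends problem with transaction costs for spectrally negative L\'evy processes. Insurance: Mathematics and Economics 45(1), 41--48.

Masoumifard, K. and Zokaei, M. (2020). Stochastic optimization of the dividend strategy with reinsurance in correlated multiple insurance lines of business. arXiv:2002.03295.

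Rhee, C.-H., Blanchet, J. and Zwart, B. (2019). Sample path large deviations for L\'evy processes and random walks with regularly varying increments. The Annals of Probability 47(6), 3551--3605.

Thonhauser, S. and Albrecher, H. (2011). Optimal dividend strategies for a compound Poisson process under transaction costs and power utility. Stochastic Models 27(1), 120--140.

Wang, G. and Yuen, K.C. (2005). On a correlated aggregate claims model with thinning-dependence structure. Insurance: Mathematics and Economics 36(3), 456--468.

Wang, W., Xu, Z.Q. and Yan, K. (2026). Optimal reinsurance-dividend strategy with fixed transaction costs in a regime-switching Brownian risk model: a viscosity solution to the impulse control problem. arXiv:2609.32686.

Wei, W., Liang, Z. and Yuen, K.C. (2018). Optimal reinsurance in a compound Poisson risk model with dependence. Journal of Applied Mathematics and Computing 58, 389--412.

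\endgroup

\end{document}
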